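# Global Guarantees for Variational Inference with Gaussian Markov Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference in time series and spatial models often uses Gaussians whose precision matrix is supported on a subgraph of the model's graph. This problem is non-convex even for strongly log-concave posteriors, which places it outside the existing convergence theory. We determine exactly when the non-convexity is harmless. For every model graph and every subgraph, a combinatorial condition on the dropped edges decides between two outcomes. Either every smooth, strongly log-concave target gives a gradient dominated loss with a single stationary point, or there are Gaussian targets with arbitrarily bad strict local minima. In the first case, for chordal subgraphs, stochastic gradient descent on the sparse Cholesky factor converges globally. For a state-space model of length $d$ with bounded condition number, we show that a natural gradient method finds the best full-covariance Gaussian with $\tilde O(d/\varepsilon)$ gradient evaluations. The previous bound for gradient-only methods was $O(d^2/\varepsilon)$.

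## 1 Introduction

Variational inference approximates a posterior $\pi\propto e^{-V}$ on $\mathbb R^d$ by minimizing $\mathrm{KL}(q\|\pi)$ over a tractable family. In a large graphical model, a full-covariance Gaussian is too expensive and a factorized one discards all dependence. A common compromise keeps some of the model's edges and drops the rest (Saul and Jordan, 1995). For Gaussian $q$, this restricts the precision matrix to a graph. Stochastic gradient methods over such families are a standard tool for state-space and hierarchical models, where each step takes time linear in $d$ (Archer et al., 2015; Tan and Nott, 2018).

Global guarantees for Gaussian variational inference come from convexity. If $V$ is convex, the loss is convex in the mean and the Cholesky factor of the covariance. Sparsity of the precision is a nonlinear constraint on that factor, and convexity is lost already for a Markov chain. The next example shows that local search can then fail.

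**Example 1.** Approximate the Gaussian target with
$$V(x)=\tfrac12|x|^2-\sqrt{0.9}\,(x_1x_3+x_2x_4)-0.09\,x_2x_3$$
by a Gaussian Markov chain $x_1-x_2-x_3-x_4$. Let $\sigma_2,\sigma_3,\rho$ be the standard deviations and correlation of $(x_2,x_3)$ under $q$. Optimizing the means and the conditional laws of $x_1$ and $x_4$ leaves, up to a constant,
$$\tfrac12(\sigma_2^2+\sigma_3^2)(1-0.9\rho^2)-0.09\rho\sigma_2\sigma_3-\log(\sigma_2\sigma_3)-\tfrac12\log(1-\rho^2).$$
Optimizing $\sigma_2,\sigma_3$ then leaves
$$f(\rho)=\log(1-0.9\rho^2-0.09\rho)-\tfrac12\log(1-\rho^2).$$
Since $f(-0.9)<f(0)$ and $f\to\infty$ at $-1$, there is a local minimum with $\rho<0$. On $\rho\le0$ we have $f\ge\log0.6>-0.52$, whereas $f(0.99)<-1.58$. The local minimum loses more than one nat, and its correlation has the wrong sign.

Now remove either of the interactions $x_1x_3$ and $x_2x_4$ from the model. Our results show that the same family then has a single stationary point for every smooth, strongly log-concave target. The landscape therefore depends on how the family sits inside the model. Which edges can be dropped safely, and how fast do gradient methods converge when they are?

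### 1.1 Our contribution

We answer the first question for all graphs. Let $G$ be the graph of retained edges. Two properties matter.

1. For every dropped edge, the common neighbors of its endpoints form a clique that separates the endpoints in $G$.
2. The pieces of $G$ cut out by these separators do not cross one another.

Theorem 1 shows that these properties imply a unique stationary point and a gradient dominance inequality. Theorem 2 shows that if either fails, there are arbitrarily bad strict local minima. Both properties can be checked in polynomial time.

We then derive rates. Theorem 3 proves global convergence of stochastic gradient descent on the sparse Cholesky factor of the precision. Theorem 4 treats the case where no edge is dropped within a connected component of $G$. There a natural gradient method needs $\tilde O(\kappa^6p/\varepsilon)$ evaluations of $\nabla V$, where $p$ is the number of free parameters and $\kappa$ is the condition number.

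### 1.2 Scope and limitations

We study Gaussian families and strongly log-concave targets. The characterization is worst case over targets with a given graph, and the condition number in Theorem 2 depends on the gap required. The constants in Theorem 3 depend on the initial sublevel set and can be very large far from the optimum. Theorem 4 has no such dependence but covers fewer graphs. Our powers of $\kappa$ are worse than those known in the convex setting.

### 1.3 Related literature

**Guarantees through convexity.** Convexity in the covariance factor is established by Challis and Barber (2013) and Domke (2020). It underlies the rates of Domke et al. (2023) and Kim et al. (2023). Lambert et al. (2022) and Diao et al. (2023) use convexity in Wasserstein space. Kim et al. (2026) sharpen and compare the rates for full-covariance Gaussians. For bounded $\kappa$, these are $O(d^2/\varepsilon)$ iterations with gradients and $O(d/\varepsilon)$ with Hessians. Each iteration updates a dense matrix.

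**Structured families.** The closest works are Ko et al. (2024) and Sheng et al. (2025). The first proves rates for bordered block-diagonal covariance factors, which form a convex set, and shows that a conditional parameterization loses convexity. The second proves uniqueness and computational guarantees for nonparametric star-structured families, and leaves other graphs for future work. We treat every graph, for Gaussian families, and take the graph of the model into account. Bouchard-Côté and Jordan (2009) classify acyclic subgraphs of a model by the cost of their coordinate updates.

**Natural gradients.** Opper and Archambeau (2009) observe that the optimal Gaussian precision is an expected Hessian, so it inherits the model's sparsity. Sparse natural gradient methods exploit this fact (Salimans and Knowles, 2013; Barfoot et al., 2020). Wu and Gardner (2024) show that the loss can be non-convex in the parameters these methods use. Kumar et al. (2025) and Sun et al. (2025) give guarantees for square-root and mean-field variants.

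**Non-convex landscapes.** For policy gradient methods, Bhandari and Russo (2024) prove optimality of stationary points and gradient dominance when a restricted class is closed under improvement in a larger one. Our proof of Theorem 1 uses this closure technique. Our conditions involve two notions from combinatorics, the two-pairs of Hayward et al. (1989) and the tubings of Carr and Devadoss (2006).

## 2 Problem formulation

Let $G$ be a graph on $\{1,\dots,d\}$. Let $D$ be a set of non-adjacent pairs, called *dropped edges*. The model's graph is $G\cup D$. Write $\mathbb S_G$ for the symmetric matrices whose off-diagonal entries vanish outside the edges of $G$.

**Assumption 1.** The potential $V$ is twice continuously differentiable. There are $0<\mu\le L$ such that, for every $x$,
$$\mu I\preceq\nabla^2V(x)\preceq LI,\qquad \nabla^2V(x)\in\mathbb S_{G\cup D}.$$
We write $\kappa=L/\mu$.

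**Family and loss.** The variational family and its loss are
$$\mathcal Q_G=\{\mathcal N(m,\Lambda^{-1}):\Lambda\in\mathbb S_G,\ \Lambda\succ0\},\qquad \ell(q)=\mathbb E_qV+\tfrac12\log\det\Lambda .$$
The loss equals $\mathrm{KL}(q\|\pi)$ up to a constant. The family has $p=d+\dim\mathbb S_G$ free parameters. We always write $\Sigma=\Lambda^{-1}$. If $\bar x$ minimizes $V$, then
$$\ell(q)\ge V(\bar x)+\tfrac\mu2\big(|m-\bar x|^2+\operatorname{tr}\Sigma\big)-\tfrac12\log\det\Sigma. \tag{1}$$
Hence sublevel sets are compact and the minimum $\ell^*$ is attained. Stationarity refers to the coordinates $(m,\Lambda)$ and is unchanged by diffeomorphisms.

**Notation.** We use $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $W_2$ for the Wasserstein distance. For vectors, let $u\circ v=uv^\top+vu^\top$. Each $q$ defines inner products on vectors and on symmetric matrices,
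$$\langle u,v\rangle_q=u^\top\Sigma v,\qquad \langle Y,Z\rangle_q=\operatorname{tr}(\Sigma Y\Sigma Z).$$
They are related by
$$\tfrac12\langle u\circ v,u'\circ v'\rangle_q=\langle u,u'\rangle_q\langle v,v'\rangle_q+\langle u,v'\rangle_q\langle v,u'\rangle_q. \tag{2}$$

## 3 Background on Gaussian Markov families

**Derivatives.** Put $g=\mathbb E_q\nabla V$ and $H=\mathbb E_q\nabla^2V$. Write $q$ as the law of $m+Sz$ with $z\sim\mathcal N(0,I)$. Stein's identity gives $\mathbb E[\nabla V(m+Sz)z^\top]=HS$. Along a smooth curve $(m_t,S_t)$, it follows that
$$\frac{d}{dt}\mathbb EV=g^\top\dot m+\langle HS,\dot S\rangle,\qquad \frac{d^2}{dt^2}\mathbb EV\le L\big(|\dot m|^2+\|\dot S\|_F^2\big)+\langle HS,\ddot S\rangle. \tag{3}$$
Let $\Delta$ be the $\langle\cdot,\cdot\rangle_q$-orthogonal projection of $H-\Lambda$ onto $\mathbb S_G$. The derivative of $\ell$ in the direction $(\dot m,\dot\Lambda)=(u,Y)$, with $Y\in\mathbb S_G$, is
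$$g^\top u-\tfrac12\langle H-\Lambda,Y\rangle_q=g^\top u-\tfrac12\langle\Delta,Y\rangle_q. \tag{4}$$
Thus $q$ is stationary exactly when $g=0$ and $\Delta=0$.

**Convexity in the covariance factor.** For lower triangular $C$ with positive diagonal, the loss of $\mathcal N(m,CC^\top)$ is
$$\Phi(m,C)=\mathbb EV(m+Cz)-\sum_i\log C_{ii}.$$
This function is $\mu$-strongly convex, because $V$ is and $\mathbb E|u+Zz|^2=|u|^2+\|Z\|_F^2$ (Domke, 2020). By (3) and $\Lambda C=C^{-\top}$, its derivative in a direction $(u,Z)$ with $Z$ lower triangular is
$$g^\top u+\langle(H-\Lambda)C,Z\rangle. \tag{5}$$

**Residuals.** For $i\notin K$, let $r_{i|K}$ be $e_i$ minus its $\langle\cdot,\cdot\rangle_q$-projection onto $\operatorname{span}\{e_k:k\in K\}$. It represents the residual of $x_i$ after regression on $x_K$, and it is supported on $K\cup\{i\}$.

**Lemma 1.** *Let $q\in\mathcal Q_G$ and let $A$ be the component of $G-K$ containing $i$. Then $\langle r_{i|K},e_b\rangle_q=0$ for all $b\notin A$. If $j$ lies in another component, then $r_{i|K}\circ r_{j|K}$ is orthogonal to $\mathbb S_G$.*

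*Proof.* For $b\in K$ the first claim holds by definition. Otherwise the inner product is the covariance of $x_i$ and $x_b$ given $x_K$. The conditional precision is a principal submatrix of $\Lambda$, which is block diagonal over the components of $G-K$. So this covariance vanishes.

The space $\mathbb S_G$ is spanned by the matrices $e_a\circ e_b$ with $a,b$ equal or adjacent. Such $a,b$ cannot lie in different components of $G-K$, so (2) gives the second claim. ∎

## 4 Motivation from state-space models

**Example 2.** Let $V(x)=\sum_tV_t(x_t,x_{t+1})$, let $G$ be the chain, and let $D=\emptyset$. Take $d=3$ and $V=|x|^2/2$, and consider the chains
$$x_1=z_1,\qquad x_2=\alpha x_1+z_2,\qquad x_3=\beta x_2+z_3.$$
Their loss is $(3+\alpha^2+\beta^2+\alpha^2\beta^2)/2$, which is not convex. Their covariance factors contain the entries $\alpha$, $\beta$ and $\alpha\beta$, so they do not form a convex set.

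Known facts nevertheless rule out bad stationary points in this example. The expected Hessian $H$ is tridiagonal. So the family is closed under the step that replaces $\Lambda$ by $H$, and $\Delta=H-\Lambda$. At a stationary point, (5) vanishes in every direction. By convexity of $\Phi$, that point is optimal among all Gaussians.

With dropped edges, $H-\Lambda$ need not vanish at a stationary point. We will look for a smaller convex set of factors that contains the family and along which the remaining part of (5) is zero.

## 5 General results

### 5.1 Conditions on the dropped edges

For a dropped edge $e=\{i,j\}$, let $K_e$ be the set of common neighbors of $i$ and $j$ in $G$.

**Condition 1 (Clique separation).** For every $e=\{i,j\}\in D$, the set $K_e$ is a clique of $G$, possibly empty, and $i$ and $j$ lie in different components of $G-K_e$.

We call these two components the *sides* of $e$. The outside neighbors of either side are exactly $K_e$, which we call its *boundary*. Two vertex sets *touch* if they intersect or are joined by an edge of $G$.

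**Condition 2 (No crossing).** Whenever two sides of dropped edges touch, one contains the other.

We call $(G,D)$ *closed* if both conditions hold. Example 1 satisfies Condition 1. It violates Condition 2, because the side $\{3,4\}$ of the edge $\{1,3\}$ touches the side $\{1,2\}$ of the edge $\{2,4\}$.

### 5.2 Closed pairs and optimality of stationary points

**Theorem 1.** *Suppose $(G,D)$ is closed and Assumption 1 holds. Then $\ell$ has exactly one stationary point $q^*$ in $\mathcal Q_G$, and every $q\in\mathcal Q_G$ satisfies*
$$\frac\mu2W_2^2(q,q^*)\;\le\;\ell(q)-\ell^*\;\le\;\frac{|g|^2+\|\Lambda\|\,\|\Delta\|_q^2}{2\mu}. \tag{6}$$

**Proof of Theorem 1.** Define the depth of a vertex as the number of distinct sides containing it. Number the vertices in order of nondecreasing depth. Let $\mathcal C$ be the set of lower triangular matrices with positive diagonal such that, for every side $A$ and every $k\in A$, column $k$ is supported in $A$. This set is convex. We first show that it contains the family.

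**Lemma 2.** *The boundary of each side precedes that side in the numbering. If $q\in\mathcal Q_G$ has Cholesky factorization $\Sigma=CC^\top$, then $C\in\mathcal C$. Moreover, if a side $A$ has boundary $K$ and $a\in A$, then $C^\top r_{a|K}$ is supported in $A$.*

*Proof.* Let $b\in K$ and $a\in A$. A side containing $b$ touches $A$ and is not contained in $A$. By Condition 2 it contains $A$. Since $A$ itself contains $a$ but not $b$, the depth of $b$ is smaller than that of $a$.

Let $\zeta_1,\dots,\zeta_d$ be the Gram–Schmidt orthonormalization of $e_1,\dots,e_d$ in $\langle\cdot,\cdot\rangle_q$. Then $(C^\top u)_k=\langle u,\zeta_k\rangle_q$ for every $u$. The space
$$\mathcal Y_A=\{u:\langle u,e_b\rangle_q=0\text{ for all }b\notin A\}$$
has dimension $|A|$. By Lemma 1 it contains $r_{a|K}$ for every $a\in A$.

Fix $k\in A$, and let $u$ be the residual of $e_k$ on the earlier vertices of $K\cup A$. All of $K$ precedes $k$, so $u$ is a combination of the vectors $r_{a|K}$ with $a\in A$. Hence $u\in\mathcal Y_A$. It is therefore orthogonal to every earlier $e_b$, and so it is a multiple of $\zeta_k$.

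It follows that $C_{bk}=0$ for $b\notin A$. Also, the vectors $\zeta_k$ with $k\in A$ form a basis of $\mathcal Y_A$. Thus $r_{a|K}$ is orthogonal to every other $\zeta_k$, which is the last claim. ∎

The next lemma is the closure property. The derivative toward any point of $\mathcal C$ is determined by the gradient within the family.

**Lemma 3.** *Let $q\in\mathcal Q_G$ have mean $m$ and Cholesky factor $C$. For all $m'\in\mathbb R^d$ and $C'\in\mathcal C$,*
$$\Phi(m',C')\ge\ell(q)+g^\top(m'-m)+\langle\Delta C,C'-C\rangle+\tfrac\mu2\big(|m'-m|^2+\|C'-C\|_F^2\big). \tag{7}$$

*Proof.* For $e=\{i,j\}\in D$, put $N_e=r_{i|K_e}\circ r_{j|K_e}$. Both $K_e\cup\{i\}$ and $K_e\cup\{j\}$ are cliques, so $N_e-e_i\circ e_j\in\mathbb S_G$. By Lemma 1, $N_e$ is orthogonal to $\mathbb S_G$. Since $H\in\mathbb S_{G\cup D}$, we obtain
$$H-\Lambda=\Delta+\sum_{e=\{i,j\}\in D}H_{ij}N_e. \tag{8}$$
Let $Z=C'-C$. By strong convexity and (5), it suffices to show that each of the quantities
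$$\langle N_eC,Z\rangle=r_{i|K_e}^\top ZC^\top r_{j|K_e}+r_{j|K_e}^\top ZC^\top r_{i|K_e}$$
is zero. Let $A$ be the side of $e$ containing $j$. By Lemma 2, $C^\top r_{j|K_e}$ is supported in $A$, and multiplication by $Z$ preserves this. The vector $r_{i|K_e}$ is supported on $K_e\cup\{i\}$, which is disjoint from $A$. So the first term vanishes, and the second vanishes by symmetry. ∎

To finish the proof of Theorem 1, let $q^*$ be a minimizer, with mean $m^*$ and factor $C^*\in\mathcal C$. Take $(m',C')=(m^*,C^*)$ in (7) and complete the square. This gives
$$\ell(q)-\ell^*\le\frac{|g|^2+\|\Delta C\|_F^2}{2\mu}.$$
The upper bound in (6) follows from $\|\Delta C\|_F\le\|C^{-\top}\|\,\|C^\top\Delta C\|_F=\|\Lambda\|^{1/2}\|\Delta\|_q$. Next, apply (7) at $q^*$, where $g=0$ and $\Delta=0$:
$$\ell(q)-\ell^*\ge\tfrac\mu2\big(|m-m^*|^2+\|C-C^*\|_F^2\big). \tag{9}$$
Coupling $q$ and $q^*$ through the same $z$ gives the lower bound in (6). The two bounds force every stationary point to equal $q^*$. ∎

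### 5.3 Bad local minima for all other pairs

**Theorem 2.** *Suppose $(G,D)$ is not closed. For every $M>0$ there is a Gaussian target satisfying Assumption 1 for which $\ell$ has a strict local minimum $q\in\mathcal Q_G$ with $\ell(q)>\ell^*+M$.*

**Proof of Theorem 2.** For a symmetric matrix $H$, define
$$f_H(\Lambda)=\tfrac12\operatorname{tr}(H\Lambda^{-1})+\tfrac12\log\det\Lambda.$$
If $H\succ0$ and $V(x)=x^\top Hx/2$, then $\ell=m^\top Hm/2+f_H(\Lambda)$. So it suffices to study $f_H$ on $\mathbb S_G$. A point $\Lambda$ is stationary when $N=H-\Lambda$ is orthogonal to $\mathbb S_G$. Expanding $(\Lambda+tY)^{-1}$ shows that the second derivative along $Y$ is
$$Q(Y)=\tfrac12\|Y\|_q^2+\operatorname{tr}(N\Sigma Y\Sigma Y\Sigma). \tag{10}$$

The idea is to find a local minimum that survives when the target becomes improper. A *trap* consists of three objects:

- a vertex set $U$ whose induced graph $G[U]$ is connected;
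- a positive semidefinite $H\in\mathbb S_{(G\cup D)[U]}$ with one-dimensional kernel;
- a stationary point $\Lambda$ of $f_H$ on $\mathbb S_{G[U]}$ at which $Q$ is positive definite.

**Lemma 4.** *If a trap exists, the conclusion of Theorem 2 holds.*

**Lemma 5.** *Every pair that is not closed has a trap.*

These lemmas imply the theorem. They are proved in Appendix A. ∎

### 5.4 Convergence rates

Rescale $x$ so that $\mu=1$ and $L=\kappa$. Fix $\varepsilon,\delta\in(0,1)$, and let $\Gamma\ge\max\{\varepsilon,\ell(q_0)-\ell^*\}$ bound the initial gap. In each iteration, both methods below draw $n$ independent vectors $y\sim\mathcal N(0,\Sigma)$ and evaluate $\nabla V$ at the antithetic pairs $m\pm y$. The letter $c$ denotes a sufficiently large absolute constant. The proofs are in Appendix B.

**Gradient descent on the sparse Cholesky factor.** Suppose $G$ is chordal. Its vertices can then be renumbered so that the earlier neighbors of each vertex form a clique. Let $\mathcal R$ be the space of lower triangular matrices with the sparsity pattern of $G$. The map $R\mapsto R^\top R$ is a diffeomorphism from the members of $\mathcal R$ with positive diagonal onto the positive definite members of $\mathbb S_G$ (see Vandenberghe and Andersen, 2015). With $\theta=(m,R)$,
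$$\ell(\theta)=\mathbb EV(m+R^{-1}z)+\sum_i\log R_{ii}.$$
This is the parameterization of Tan and Nott (2018), except that we do not log-transform the diagonal. The update is $\theta\leftarrow\theta-\eta\hat\nabla$, where $\hat\nabla$ is the gradient of this expression with the expectation replaced by the sample average.

**Theorem 3.** *Suppose $G$ is chordal, $(G,D)$ is closed, and Assumption 1 holds. Start at any $q_0\in\mathcal Q_G$. Let $\sigma,\lambda\ge1$ bound $\|\Sigma\|$ and $\|\Lambda\|$, respectively, on the compact set $\{\ell\le\ell^*+2\Gamma\}$. Take*
$$\eta=\frac1{3\kappa\sigma^2},\qquad T=\Big\lceil6\kappa\sigma^2\lambda^2\log\frac{2\Gamma}\varepsilon\Big\rceil,\qquad n\ge\frac{c\,\kappa^2\sigma^3\lambda^2p}{\varepsilon}\log\frac{2pT}\delta.$$
*With probability at least $1-\delta$, all iterates have positive diagonal and $\ell(q_T)-\ell^*\le\varepsilon$.*

**Natural gradient descent.** Now let $G$ be any graph, and suppose each dropped edge joins different components of $G$. The sides are then components, so the pair is closed. Write $[\cdot]_G$ for setting to zero the off-diagonal entries outside $G$. Let $\hat g$ and $\hat H$ be the sample averages of
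$$\tfrac12\big(\nabla V(m+y)+\nabla V(m-y)\big)\qquad\text{and}\qquad\tfrac14\big[(\Lambda y)\circ\big(\nabla V(m+y)-\nabla V(m-y)\big)\big]_G.$$
Start from any $m_0$ and $\Lambda_0=\kappa I$, and update
$$m\leftarrow m-\eta\Sigma\hat g,\qquad\Lambda\leftarrow(1-\eta)\Lambda+\eta\hat H. \tag{11}$$
By (1) and smoothness of $V$, the initial gap is at most $V(m_0)-\min V+\frac d2\log\kappa$.

**Theorem 4.** *Suppose Assumption 1 holds and each dropped edge joins different components of $G$. Take*
$$\eta=\frac1{32\kappa},\qquad T=\Big\lceil128\kappa^2\log\frac{2\Gamma}\varepsilon\Big\rceil,\qquad n\ge\frac{c\,\kappa^4p}\varepsilon\log\frac{2pT}\delta.$$
*With probability at least $1-\delta$, the iterates of (11) remain in $\mathcal Q_G$ and $\ell(q_T)-\ell^*\le\varepsilon$.*

For chordal $G$, each sample costs $O(p)$ arithmetic operations. The one sparse factorization per iteration costs no more than the batch.

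In the setting of Theorem 4, the constants in Theorem 3 are also explicit near the optimum. By (8), $\Lambda^*$ is the block-diagonal part of an expected Hessian, so its spectrum lies in $[1,\kappa]$. If $\Gamma\le1/(16\kappa)$, then (9) gives $\|C-C^*\|\le1/(2\sqrt\kappa)$ on the sublevel set. We may then take $\sigma=9/4$ and $\lambda=4\kappa$.

## 6 Examples

**Models with no dropped edges.** When $D=\emptyset$, the argument of Section 4 shows that $q^*$ is the best Gaussian of any covariance. Consider a state-space model with fixed state dimension, so that $p=O(d)$. Theorem 4 and (6) give $\mu W_2^2(q_T,q^*)\le2\varepsilon$ after $\tilde O(\kappa^6d/\varepsilon)$ gradient evaluations and $\tilde O(\kappa^6d^2/\varepsilon)$ further operations, using $O(d)$ memory. For bounded $\kappa$, the gradient-only bounds in Section 1.3 are $O(d^2/\varepsilon)$ evaluations and $O(d^4/\varepsilon)$ operations.

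**Interacting time series with shared parameters.** Let $G$ consist of several chains and a clique $K$ of global variables joined to every vertex. Let the model have arbitrary further interactions between different chains. Every dropped edge has $K_e=K$, and its sides are two of the chains. The pair is therefore closed, and Theorems 1 and 3 apply. Neither convexity of the family nor the identity $\Lambda^*=H$ is available in this example.

**Forests.** If $G$ is a forest, then $(G,D)$ is closed if and only if its trees can be rooted so that every dropped edge within a tree joins two siblings.

Given such roots, each side consists of a vertex and all its descendants, and both conditions follow. Conversely, suppose the pair is closed. By Condition 1, a dropped edge within a tree has one common neighbor. Root each tree at its earliest vertex in the numbering of Lemma 2. The common neighbor precedes both sides, so the root lies in neither. Both endpoints are thus children of the common neighbor.

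**Rings and grids.** In a triangle-free model, no dropped edge joins siblings. So every spanning tree of a ring of length at least four, or of a two-dimensional grid, admits arbitrarily bad local minima. The mean-field family and the full model graph are both closed. Enlarging a family can therefore create bad local minima, and enlarging it further can remove them.

## 7 Conclusion

For log-concave models, the position of the dropped edges determines whether a Gaussian Markov family can have bad local minima. When the pair is closed, the loss is gradient dominated and sparse stochastic methods converge globally. Two questions remain open. One is how small the condition number must be to exclude bad minima for a given pair that is not closed. The other is whether the same characterization holds for non-Gaussian Markov families.

## References

- Archer, E., Park, I. M., Buesing, L., Cunningham, J., and Paninski, L. (2015). Black box variational inference for state space models. arXiv:1511.07367.
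- Barfoot, T., Forbes, J., and Yoon, D. (2020). Exactly sparse Gaussian variational inference with application to derivative-free batch nonlinear state estimation. *International Journal of Robotics Research*.
- Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*.
- Bouchard-Côté, A. and Jordan, M. (2009). Optimization of structured mean field objectives. *UAI*.
- Carr, M. and Devadoss, S. (2006). Coxeter complexes and graph-associahedra. *Topology and its Applications*.
- Challis, E. and Barber, D. (2013). Gaussian Kullback–Leibler approximate inference. *JMLR*.
- Diao, M., Balasubramanian, K., Chewi, S., and Salim, A. (2023). Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. *ICML*.
- Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. *ICML*.
- Domke, J., Gower, R., and Garrigos, G. (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.
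- Hayward, R., Hoàng, C., and Maffray, F. (1989). Optimizing weakly triangulated graphs. *Graphs and Combinatorics*.
- Kim, K., Oh, J., Wu, K., Ma, Y.-A., and Gardner, J. (2023). On the convergence of black-box variational inference. *NeurIPS*.
- Kim, K., Fu, Q., Ma, Y.-A., Gardner, J., and Campbell, T. (2026). Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. *ICML*. arXiv:2602.18718.
- Ko, J., Kim, K., Kim, W. C., and Gardner, J. (2024). Provably scalable black-box variational inference with structured variational families. *ICML*. arXiv:2401.10989.
- Kumar, N., Möllenhoff, T., Khan, M. E., and Lucchi, A. (2025). Optimization guarantees for square-root natural-gradient variational inference. *TMLR*.
- Lambert, M., Chewi, S., Bach, F., Bonnabel, S., and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.
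- Opper, M. and Archambeau, C. (2009). The variational Gaussian approximation revisited. *Neural Computation*.
- Salimans, T. and Knowles, D. (2013). Fixed-form variational posterior approximation through stochastic linear regression. *Bayesian Analysis*.
- Saul, L. and Jordan, M. (1995). Exploiting tractable substructures in intractable networks. *NeurIPS*.
- Sheng, S., Wu, B., Zhu, B., Chewi, S., and Pooladian, A.-A. (2025). Theory and computation for structured variational inference. arXiv:2511.09897.
- Sun, F., Fatkhullin, I., and He, N. (2025). Natural gradient VI: Guarantees for non-conjugate models. *NeurIPS*.
- Tan, L. and Nott, D. (2018). Gaussian variational approximation with sparse precision matrices. *Statistics and Computing*.
- Vandenberghe, L. and Andersen, M. (2015). Chordal graphs and semidefinite optimization. *Foundations and Trends in Optimization*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
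- Wu, K. and Gardner, J. (2024). Understanding stochastic natural gradient variational inference. *ICML*.

## Appendix A. Omitted proofs for Theorem 2

### A.1 Proof of Lemma 4

By the implicit function theorem, a stationary point with positive definite $Q$ persists under small changes of $H$ and moves continuously. We use this in the first two steps.

**Step 1: A kernel vector with full support.** Let the unit vector $v$ span $\ker H$. If $v$ has a zero entry, connectivity gives an edge $\{a,b\}$ of $G[U]$ with $v_a=0\ne v_b$. For small $t$, the smallest eigenvalue of $H+t\,e_a\circ e_b$ is simple. Its eigenvector is
$$v-t\,v_bH^+e_a+O(t^2),$$
where $H^+$ is the pseudoinverse. Since $e_a\perp\ker H$, we have $(H^+)_{aa}>0$. So the support grows for small $t\neq0$. Subtracting the smallest eigenvalue times $I$ gives a new trap. By repeating this, we may assume that $v$ has no zero entry.

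**Step 2: A large gap.** Let $\mathcal L$ be the Laplacian of $G[U]$, and put
$$\Lambda_s=\operatorname{diag}(v)^{-1}\mathcal L\operatorname{diag}(v)^{-1}+sI\in\mathbb S_{G[U]}.$$
The first term is positive semidefinite with kernel spanned by $v$. As $s\downarrow0$, the trace $\operatorname{tr}(H\Lambda_s^{-1})$ stays bounded because $Hv=0$, while $\log\det\Lambda_s\to-\infty$. Thus $f_H$ is unbounded below, and $\inf f_{H+tI}\to-\infty$ as $t\downarrow0$. The local minimum meanwhile persists with bounded value. Replacing $H$ by $H+tI$ for small $t$ gives $H\succ0$ and a nondegenerate local minimum $\Lambda$ whose gap exceeds $M$.

**Step 3: The remaining vertices.** Extend $H$ and $\Lambda$ by an identity block outside $U$. The extended point is stationary on $\mathbb S_G$. For $Y=\begin{pmatrix}Y_U&B\\B^\top&Z\end{pmatrix}\in\mathbb S_G$, formula (10) becomes
$$Q(Y)=Q_U(Y_U)+\operatorname{tr}(B^\top\Sigma H\Sigma B)+\tfrac12\|Z\|_F^2,$$
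where $Q_U$, $\Sigma$ and $H$ refer to the block $U$. This form is positive definite. Extending the better point in the same way preserves the gap. ∎

### A.2 Proof of Lemma 5

A symmetric matrix $Y$ defines an operator $\tilde Y=Y\Sigma$ that is self-adjoint for $\langle\cdot,\cdot\rangle_q$ and has Hilbert–Schmidt norm $\|Y\|_q$. A term $u\circ v$ of $N$ contributes $2\langle\tilde Yu,\tilde Yv\rangle_q$ to (10). The matrix $H=\Lambda+N$ is positive semidefinite with one-dimensional kernel exactly when the smallest eigenvalue of $\tilde N$ is $-1$ and is simple. There are three cases.

**Case 1: For some $e=\{i,j\}$, the set $K_e$ does not separate $i$ from $j$.** Let $U$ be the vertices of a shortest path from $i$ to $j$ in $G-K_e$. Take $\Lambda=I$ and $N=e_i\circ e_j$. Then $N$ is orthogonal to $\mathbb S_{G[U]}$, and its smallest eigenvalue is $-1$ and is simple. The vertices $i,j$ are not adjacent and have no common neighbor in $U$. Hence $(Y^2)_{ij}=0$ for $Y\in\mathbb S_{G[U]}$, and $Q(Y)=\|Y\|_F^2/2$. This is a trap.

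**Case 2: Some $K_e$ is not a clique.** Then $G$ has an induced cycle, which we label $1,2,3,4$, with $\{1,3\}\in D$. Let $U$ be this cycle. For small $t\ge0$, let $\Lambda$ have unit diagonal and
$$\Lambda_{12}=\Lambda_{14}=\tfrac12,\qquad\Lambda_{23}=\Lambda_{34}=t.$$
Put $y_a=\Lambda e_a$. Then $\langle y_a,y_b\rangle_q=\Lambda_{ab}$ and $\langle y_a\circ y_b,Y\rangle_q=2Y_{ab}$. Define
$$N=s\,(y_1\circ y_3-t\,y_2\circ y_4).$$
This matrix is orthogonal to $\mathbb S_{G[U]}$. Also $N_{24}=s(t-t)=0$, so $H$ has the permitted pattern. At $t=0$ the vectors $y_1,y_3$ are orthonormal, and $\tilde N$ has the simple smallest eigenvalue $-s$. For small $t$ we can therefore choose $s=s(t)$ continuously, with $s(0)=1$, so that the smallest eigenvalue is $-1$ and is simple.

Swapping vertices $2$ and $4$ preserves $\Lambda$ and $N$. So $Q$ splits over the matrices that are odd and even under the swap. Let $w_-=(e_2-e_4)/\sqrt2$. It satisfies $\Lambda w_-=w_-$ and $Nw_-=st\,w_-$. An odd symmetric matrix has the form $Y=w_-\circ u$ for an even vector $u$. Then $Y\Sigma Y=\|u\|_q^2w_-w_-^\top+uu^\top$, so
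$$Q(Y)=u^\top\Sigma H\Sigma u+st\|u\|_q^2.$$
This is positive when $t>0$ and $u\ne0$.

For even $Y\in\mathbb S_{G[U]}$, first take $t=0$. Let $w_+$ be $e_2+e_4$ normalized in $\|\cdot\|_q$. Write $\tilde Y$ as a matrix $X$ in the orthonormal basis $(y_1,y_3,w_+,w_-)$. We have $X_{12}=Y_{13}=0$, and evenness removes the off-diagonal entries of the last row. Hence
$$Q(Y)=\tfrac12\sum_aX_{aa}^2+(X_{13}+X_{23})^2.$$
This vanishes only if $Y$ is a multiple of $(y_1-y_3)\circ w_+$. That matrix has a nonzero $(2,4)$ entry, so it is not in $\mathbb S_{G[U]}$. Thus $Q$ is positive definite on even matrices at $t=0$, and by continuity for small $t$. Any small $t>0$ gives a trap.

**Case 3: Condition 1 holds and Condition 2 fails.** Let $A$ be the side of a dropped edge $\{i,j\}$ that contains $i$, with boundary $K$. Let $B$ be the side of a dropped edge $\{k,l\}$ that contains $k$, with boundary $K'$. Suppose $A$ and $B$ touch and are not nested.

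*Choice of $U$.* If $B$ avoided $K$, it would lie in one component of $G-K$. It would then be contained in $A$ or not touch $A$. So $B$ meets $K$, and likewise $A$ meets $K'$. Let $P$ be a shortest path within $A$ from $i$ to $K'$, ending at $u'$. Let $P'$ be a shortest path within $B$ from $k$ to $K$, ending at $u$. Either path may be a single vertex. Put $U=P\cup P'\cup\{j,l\}$.

The vertex $k$ is adjacent to $u'\in A$, so $k\in A\cup K$. Since $P'$ stops on reaching $K$, we get $P\cup P'\subseteq A\cup K$. Hence $j\notin P\cup P'$. The vertex $l$ is also adjacent to $u'$, so $l\in A\cup K$. It is neither equal nor adjacent to $u\in B$, and $K$ is a clique containing $u$. So $l\in A$, and in particular $l\ne j$. By symmetry, $l\notin P\cup P'$ and $j\in B$.

It follows that $U\cap K=\{u\}$ and $U\cap K'=\{u'\}$, with $u\ne u'$. The graph $G[U]$ is connected. In it, $u$ separates its neighbors $i,j$, and $u'$ separates its neighbors $k,l$.

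*A criterion for a trap.* Consider any $q\in\mathcal Q_{G[U]}$ with unit variances under which $x_j$ and $x_l$ are each independent of all other coordinates. Let $\xi$ and $\xi'$ be the normalized residuals $r_{i|\{u\}}$ and $r_{k|\{u'\}}$. Put
$$\omega=\langle\xi,\xi'\rangle_q,\qquad\gamma=\omega\langle e_u,e_{u'}\rangle_q+\langle e_u,\xi'\rangle_q\langle\xi,e_{u'}\rangle_q.$$
We claim that a trap exists if $|\gamma|<|\omega|$. Take
$$N=s\,(e_j\circ\xi+e_l\circ\xi'),\qquad s=(1+|\omega|)^{-1/2}.$$
This matrix has the permitted pattern, and it is orthogonal to $\mathbb S_{G[U]}$ by Lemma 1. The eigenvalues of $\tilde N$, apart from zeros, are $\pm s\sqrt{1+|\omega|}$ and $\pm s\sqrt{1-|\omega|}$. Since $\omega\ne0$, the smallest is $-1$ and is simple.

Let $Y\in\mathbb S_{G[U]}$. By Lemma 1, $\Sigma\xi$ is supported in the component of $G[U]-u$ containing $i$. So $\tilde Y\xi$ is supported on that component together with $u$. Likewise $\tilde Ye_j$ is supported on the component containing $j$ together with $u$. Conditional independence given $x_u$ yields
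$$\langle\tilde Ye_j,\tilde Y\xi\rangle_q=\langle e_u,\tilde Ye_j\rangle_q\,\langle e_u,\tilde Y\xi\rangle_q.$$
The same holds for $l,\xi',u'$. Write $(Y,Z)=\frac12\langle Y,Z\rangle_q$ and
$$E=e_u\circ e_j,\qquad F=e_u\circ\xi,\qquad E'=e_{u'}\circ e_l,\qquad F'=e_{u'}\circ\xi'.$$
Then
$$Q(Y)=(Y,Y)+2s\big[(Y,E)(Y,F)+(Y,E')(Y,F')\big].$$
By (2), these four matrices are orthonormal for $(\cdot,\cdot)$, except that $(F,F')=\gamma$. Let $\alpha$ and $\beta$ be the norms of the projections of $Y$ onto $\operatorname{span}(E,E')$ and $\operatorname{span}(F,F')$. The bracket has absolute value at most $\alpha\beta\sqrt{1+|\gamma|}$, and $2\alpha\beta\le(Y,Y)$. Therefore
$$Q(Y)\ge\Big(1-\sqrt{\tfrac{1+|\gamma|}{1+|\omega|}}\Big)(Y,Y),$$
which proves the claim.

*Choice of $q$.* Suppose $P$ and $P'$ intersect. A common vertex lies in $A\cap B$, so it is neither $u$ nor $u'$. Hence $U\setminus\{u,u',j,l\}$ contains a path from $i$ to $k$, possibly a single vertex. Let $q$ be a Markov chain along this path with neighboring correlations $1/2$, and make all other coordinates independent. Then $\xi=e_i$ and $\xi'=e_k$, so $\omega>0$ and $\gamma=0$.

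Suppose instead that $P$ and $P'$ are disjoint. Joining $P'$, the edge $\{u,i\}$ and $P$ gives a simple path. Let $q$ be a Markov chain along it, with correlation $1/\sqrt2$ on $\{u,i\}$ and $\tau$ on every other edge. As $\tau\uparrow1$, all inner products converge to those obtained by identifying $e_k$ with $e_u$ and $e_{u'}$ with $e_i$. In that limit,
$$\xi=\sqrt2e_i-e_u,\qquad\xi'=\sqrt2e_u-e_i,\qquad\omega=-\tfrac1{\sqrt2},\qquad\gamma=-\tfrac12+\tfrac12=0.$$
So $|\gamma|<|\omega|$ for $\tau$ close to $1$. ∎

## Appendix B. Omitted proofs for the convergence rates

**An inexact descent step.** Let $\varphi(t)$ be the optimality gap along a path. Suppose that, in some inner product,
$$\varphi'(0)=-(v,\hat v),\qquad\varphi''\le|\hat v|^2/\eta.$$
Then for $t\le\eta$,
$$\varphi(t)\le\varphi(0)-\tfrac t2|v|^2+\tfrac t2|\hat v-v|^2. \tag{12}$$
If also $\varphi(0)\le\nu|v|^2$ and $|\hat v-v|^2\le\varepsilon/(2\nu)$, then
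$$\varphi(\eta)-\tfrac\varepsilon2\le\Big(1-\frac\eta{2\nu}\Big)\big(\varphi(0)-\tfrac\varepsilon2\big). \tag{13}$$
So $\lceil(2\nu/\eta)\log(2\Gamma/\varepsilon)\rceil$ such steps bring the gap to at most $\varepsilon$.

**Sampling error.** We use three standard facts (Vershynin, 2018, Theorem 5.2.2, Lemma 2.7.7 and Theorem 2.8.1).

- A centered $a$-Lipschitz function of a standard Gaussian has sub-Gaussian norm $O(a)$.
- The sub-exponential norm of a product is at most the product of the sub-Gaussian norms.
- For $1\le h\le n$, an average of $n$ independent copies of a centered variable with sub-exponential norm $s$ is $O(s\sqrt{h/n})$ in absolute value, with probability at least $1-2e^{-h}$.

Consider an estimator with $O(p)$ coordinates, each of which has sub-exponential norm $O(s)$ after centering. If $n\ge c\log(2pT/\delta)$, a union bound shows that with probability at least $1-\delta/T$ its batch average has squared error
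$$O\big(ps^2\log(2pT/\delta)/n\big). \tag{14}$$
We apply this conditionally on the past in each iteration and take a union bound over iterations.

### B.1 Proof of Theorem 3

Put $S=R^{-1}$ and $\Omega=\{\theta:\ell(\theta)\le\ell^*+2\Gamma\}$.

**Gradient dominance.** Corresponding rows of $R$ and of any $Z\in\mathcal R$ are supported on the same clique. So $Z\mapsto Z^\top R+R^\top Z$ maps $\mathcal R$ into $\mathbb S_G$. This map is injective, because a zero image makes $ZS$ both triangular and skew-symmetric. The dimensions agree, so some $Z\in\mathcal R$ has image $\Delta$.

For this $Z$, we have $ZS+(ZS)^\top=S^\top\Delta S$ with $ZS$ triangular. Hence $\|Z\|_F\le\|R\|\,\|\Delta\|_q/\sqrt2$. By (4), $\langle\nabla_R\ell,Z\rangle=-\|\Delta\|_q^2/2$. Cauchy–Schwarz gives $\|\Delta\|_q^2\le2\|\Lambda\|\,\|\nabla_R\ell\|_F^2$. Inequality (6) does not depend on the vertex numbering, so on $\Omega$,
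$$\ell-\ell^*\le\lambda^2|\nabla\ell|^2.$$

**Smoothness.** Along a direction $(u,Z)$ we have $\dot S=-SZS$ and $\ddot S=2SZSZS$. The term $\sum_i\log R_{ii}$ is concave. By (3) and $\|S\|^2\le\sigma$, the second derivative of $\ell$ at points of $\Omega$ is at most $3\kappa\sigma^2(|u|^2+\|Z\|_F^2)$.

**Noise.** Each mean coordinate of the estimator is a $\kappa\sqrt\sigma$-Lipschitz function of $z$. The random part of the coordinate $R_{ij}$ is
$$-\tfrac12\Big(S^\top\big(\nabla V(m+Sz)-\nabla V(m-Sz)\big)\Big)_i\,(Sz)_j.$$
Its first factor is odd in $z$, hence centered, and is $\kappa\sigma$-Lipschitz. Its second factor has variance at most $\sigma$. By (14) with $s^2=\kappa^2\sigma^3$, we have $|\hat\nabla-\nabla\ell|^2\le\varepsilon/(2\lambda^2)$.

**Induction.** Suppose the current gap is at most $\Gamma$. As long as the update segment stays in the compact set $\Omega$, inequality (12) bounds the gap by $\Gamma+\varepsilon/4<2\Gamma$. By continuity, the segment cannot leave $\Omega$. So (13) holds with $\nu=\lambda^2$, and the next gap is again at most $\Gamma$. The stated $T$ follows. ∎

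### B.2 Proof of Theorem 4

Every $K_e$ is empty, so (8) gives $\Delta=[H]_G-\Lambda$. The matrix $[H]_G$ is the block-diagonal part of $H$ over the components of $G$. Its spectrum therefore lies in $[1,\kappa]$. By Stein's identity, $\mathbb E\hat H=[H]_G$. We maintain the invariant $\frac12I\preceq\Lambda\preceq2\kappa I$.

**Noise.** Write $y=\Sigma^{1/2}z$. Under the invariant, $(\Lambda y)_i$ has variance at most $2\kappa$. Each coordinate of $\nabla V(m\pm y)$ is $O(\kappa)$-Lipschitz in $z$, and the difference of the two gradients is odd. By (14) with $s^2=\kappa^3$,
$$|\hat g-g|^2+\|\hat H-[H]_G\|_F^2\le\frac\varepsilon{8\kappa}. \tag{15}$$
In particular $\frac12I\preceq\hat H\preceq2\kappa I$, so the update (11) preserves the invariant.

Put $\hat\Delta=\hat H-\Lambda$, $v=(g,\Delta)$ and $\hat v=(\hat g,\hat\Delta)$. Use the norm $|(u,Y)|^2=\|u\|_q^2+\frac12\|Y\|_q^2$ at the current iterate. Then (6) and (15) give
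$$\ell-\ell^*\le2\kappa|v|^2,\qquad|\hat v-v|^2\le\frac\varepsilon{4\kappa}.$$

**Smoothness.** Consider the path $(m-t\Sigma\hat g,\ \Lambda+t\hat\Delta)$ for $0\le t\le\eta$. By (4), the initial derivative of $\ell$ is $-(v,\hat v)$. Let $X=\Sigma^{1/2}\hat\Delta\Sigma^{1/2}$. Since $\hat H\succ0$, we have $X\succ-I$. The covariance along the path is $S_tS_t^\top$ with $S_t=\Sigma^{1/2}(I+tX)^{-1/2}$.

Put $B_t=X^2(I+tX)^{-3}\succeq0$. Since $t\le1/2$, we have $\operatorname{tr}B_t\le8\|\hat\Delta\|_q^2$. With $H_t$ the expected Hessian along the path,
$$\|\dot S_t\|_F^2=\tfrac14\operatorname{tr}(\Sigma B_t),\qquad\langle H_tS_t,\ddot S_t\rangle=\tfrac34\operatorname{tr}(\Sigma^{1/2}H_t\Sigma^{1/2}B_t).$$
The log-determinant is concave along the path. By (3) and $\|\Sigma\|\le2$, the second derivative of $\ell$ is at most
$$2\kappa\big(\|\hat g\|_q^2+8\|\hat\Delta\|_q^2\big)\le32\kappa|\hat v|^2.$$
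Thus (13) holds with $\eta=1/(32\kappa)$ and $\nu=2\kappa$, which gives the stated $T$. ∎
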